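\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\title{Limited-Memory Oblique Kaczmarz Methods for Linear Inequalities with Logarithmic Dependence on the Dominant Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a consistent system of linear inequalities with rows of norm at most one, the Kaczmarz method needs up to $\kappa^2$ steps to bring all violations below $\varepsilon$, where $\kappa=R/\varepsilon$ and $R$ bounds the distance to a solution. We propose a Kaczmarz-type method which, given $R$, stores $O(k)$ rows and solves at most two convex problems per step, of size depending only on $k$. The $k$ largest singular values enter its step bound only through logarithms. If the rows lie within distance $\eta$ of an unknown $k$-dimensional subspace, it needs $O(k\ln(1+\kappa^2/k)+\eta^2\kappa^2)$ steps in any dimension. For $\kappa\ge2$ and large dimension, this order is optimal among deterministic methods that see one most violated inequality per step. If any inequality violated by $\varepsilon$ may be returned, we show that Kaczmarz-type methods need memory of order $k$ to improve on $\kappa^2$. In that model we also determine the optimal deterministic step count for every set of rows, up to absolute constants. A variant by closed-form relaxed oblique projections has a bound in which the first term is squared.
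\end{abstract}

\section{Introduction}
Consider a large-scale consistent system of linear inequalities
\begin{equation}\label{sys}
Ax\le b,
\end{equation}
where $A\in\R^{m\times n}$ and $b\in\R^m$. Linear equations, with or without tolerances, are special cases. We are given a point $x^{(0)}$ and a number $R$ such that some solution $\tilde x$ satisfies $\|\tilde x-x^{(0)}\|\le R$. We look for a point whose violation is below $\varepsilon$, and we put $\kappa=R/\varepsilon$.

For inequalities, the Kaczmarz method is the relaxation method of Agmon, Motzkin and Schoenberg \cite{Ag,MS}. If $\|a_i\|\le1$, it makes at most $\kappa^2$ projections onto inequalities violated by $\varepsilon$. Leventhal and Lewis \cite{LL} analysed a randomized version, whose rate is governed by the sum of all squared singular values. Nearly parallel rows make these methods slow, and Goffin \cite{Go} showed that the relaxation method is not polynomial.

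For equations, this difficulty can be reduced by using more than one row. Needell and Ward \cite{NW} project onto two hyperplanes. Wang, Li, Bao and Liu \cite{WLBL} combine greedy row selection with an oblique projection that keeps the previous equation satisfied. They gain a factor $1/\Delta$ in the rate, where $\Delta$ is the largest squared sine of the angle between two rows; see also \cite{SHZX}. Randomized block methods remove any prescribed number of large singular values from the rate \cite{DY,DNRY}. All these arguments use the fact that the solution lies on every selected hyperplane. A solution of (\ref{sys}) may be far from all of them.

Several other approaches apply to (\ref{sys}). Cutting-plane methods \cite{NY,TKE,Va} depend logarithmically on $\kappa$, but their bounds are in terms of $n$ and they use storage of order $n^2$. Methods that interpolate between these bounds and $\kappa^2$ are given in \cite{RN,AD}. The second-order perceptron \cite{CCG} and sketched online Newton methods \cite{LACL} adapt to the spectrum, but their bounds depend polynomially on the size of the products $\langle a_i,\tilde x\rangle$. Log-determinant bounds are known for Bayesian prediction with a Gaussian prior \cite{KSF}, and our upper bound with unlimited memory is close to those. That approach keeps every row and integrates over their span.

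In this paper we show that $O(k)$ stored rows reduce the cost of $k$ dominant directions to logarithms. For a positive semidefinite matrix $M$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$ and for $1\le k\le n$, let
\[
\Psi_k(M)=\sum_{j\le k}\ln(1+\mu_j)+\sum_{j>k}\mu_j .
\]
With a randomized row selection, our method brings the Euclidean norm of the violation below $\varepsilon$ in $O(1+\Psi_k(\kappa^2A^TA))$ expected steps. With any rule that selects a row violated by at least $\varepsilon$, it makes $O(D_k)$ steps, where
\begin{equation}\label{Dk}
D_k=\max\Big\{\Psi_k\Big(\kappa^2\sum_{i=1}^m p_ia_ia_i^T\Big):\ p_i\ge0,\ \sum_i p_i=1\Big\}.
\end{equation}
We complement this with three lower bounds for deterministic methods that learn the system one violated inequality at a time. We count steps, and we assume that the small subproblems are solved exactly. The constants are explicit but large, and we make no claim about running times in practice.

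The method combines known devices. Inscribed ellipsoids come from \cite{TKE}, and the deletion of constraints of small leverage from \cite{Va}. The objective and the constraints of our subproblem appear in confidence-weighted learning \cite{CDP}. A deleted row is kept as a linear term, as in aggregate bundle methods \cite{Ki}, and it is chosen by the GreedyDual caching rule \cite{Yo}. The main new step is an explicit bound on the price of forgetting a row (Lemma \ref{drop}), together with the proof that all but $O(k)$ stored rows are cheap to forget (Lemma \ref{price}).

The paper is organized as follows. Section 2 gives the method and four lemmas. Section 3 proves its convergence for two row selection strategies and gives a closed-form variant. Section 4 contains the lower bounds, and Section 5 concludes.

Throughout, $a_i^T$ is the $i$th row of $A$ and $\sigma_1\ge\sigma_2\ge\cdots$ are its singular values. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $v_+$ for the positive part of a vector, and $P_V^\perp$ for the orthogonal projector onto $V^\perp$. If $M_V$ is the compression of $M$ to $V$, then eigenvalue interlacing gives
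\[
\Psi_k(M)=\min_{\dim V=k}\big\{\ln\det(I+M_V)+\tr(P_V^\perp M)\big\}.
\]
Hence $\Psi_k$ is concave and increasing in the semidefinite order, and $\Psi_k(\theta M)\le\theta\Psi_k(M)$ for $\theta\ge1$. For every $k$-dimensional subspace $V$ we also have
\begin{equation}\label{psi}
\ln\det(I+M)\le\Psi_k(M)\le k\ln(1+\tr M/k)+\tr(P_V^\perp M).
\end{equation}

\section{Kaczmarz-type Method with Limited Memory and its Lemmas}
Let $i_t$ be the row selected at $x^{(t)}$. A \emph{Kaczmarz-type method with memory $q$} keeps subspaces $L_t$ of dimension at most $q$, with $L_0=\{0\}$, such that
\begin{equation}\label{mem}
x^{(t+1)}-x^{(t)}\in L_t+\spn\{a_{i_t}\},\qquad L_{t+1}\subset L_t+\spn\{a_{i_t}\}.
\end{equation}
The classical method has memory $0$, and the oblique methods of \cite{WLBL} have memory $1$.

Fix a length $h>0$. For a violated row put
\[
r_t=\langle a_{i_t},x^{(t)}\rangle-b_{i_t}>0,\qquad g_t=\frac{h}{r_t}\,a_{i_t}.
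\]
Since $\tilde x$ solves (\ref{sys}),
\begin{equation}\label{depth}
h^{-1}\langle g_t,\tilde x-x^{(t)}\rangle\le-1 .
\end{equation}
In particular $g_t\ne0$. The method keeps an anchor $c\in\R^n$ and a set $S$ of earlier steps. Its iterate is the point $z$ in the following convex problem $\mathcal P(c,S)$, where $B$ ranges over symmetric positive definite matrices:
\[
\begin{aligned}
\text{minimize}\quad &J_c(z,B)=\frac{\|z-c\|^2}{2h^2}+\frac{\|B\|_F^2-n}{2}-\ln\det B\\
\text{subject to}\quad &h^{-1}\langle g_s,z-x^{(s)}\rangle+\|Bg_s\|\le0\qquad(s\in S).
\end{aligned}
\]
The constraints say that the ellipsoid $\{z+hBv:\|v\|\le1\}$ lies in the half-spaces $\langle g_s,x-x^{(s)}\rangle\le0$. For the solution $(z,B)$ and any Lagrange multipliers $\lambda_s\ge0$, define
\begin{equation}\label{defs}
u_s=\frac{Bg_s}{\|Bg_s\|},\quad w_s=\frac{\lambda_s}{\|Bg_s\|},\quad \tau_s=\lambda_s\|Bg_s\|,\quad \delta_s=-\ln(1-\tau_s)-\lambda_s .
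\end{equation}
We call $\delta_s$ the \emph{price} of row $s$. Each stored row accumulates a rent $\rho_s$, and a row is deleted only when its rent covers its price.

\begin{algorithm}[ht]
\caption{Kaczmarz-type Method with Limited Memory}\label{alg1}
\begin{algorithmic}[1]
\Require $A$, $b$, $x^{(0)}$, $h>0$, $k$, $K$
\State Set $q=200k$, $c=x^{(0)}$, $S=\emptyset$
\For{$t=0,1,\dots,K-1$}
\State Stop if $x^{(t)}$ passes the stopping test; otherwise select a violated row $i_t$
\State Compute $g_t$, add $t$ to $S$, and set $\rho_t=0$
\If{$|S|=q+1$}
\State Solve $\mathcal P(c,S)$ and compute $\lambda_s$ and $\delta_s$ for $s\in S$
\State Choose $s^*\in S$ minimizing $\delta_s-\rho_s$, and set $\gamma=\max\{0,\delta_{s^*}-\rho_{s^*}\}$
\State Add $\gamma$ to $\rho_s$ for every $s\in S$
\State Replace $c$ by $c-h\lambda_{s^*}g_{s^*}$ and delete $s^*$ from $S$
\EndIf
\State Solve $\mathcal P(c,S)$ and set $x^{(t+1)}=z$
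\EndFor
\end{algorithmic}
\end{algorithm}

Dividing all points and $b$ by $h$ does not change $g_t$, so we take $h=1$ in the four lemmas. They hold for every row selection rule. Put $\varphi(C)=\tr(C-I)-\ln\det C$.

\begin{lemma}\label{kkt}
The problem $\mathcal P(c,S)$ has a unique solution $(z,B)$, and multipliers exist. They satisfy $0\le\tau_s<1$ and
\begin{equation}\label{opt}
z=c-\sum_{s\in S}\lambda_sg_s,\qquad B^{-2}=I+\sum_{s\in S}w_sg_sg_s^T,\qquad \sum_{s\in S}\tau_su_su_s^T=I-B^2 .
\end{equation}
Write any pair $(z',B')$ as $z'=z+By$, $B'^2=BC^2B$, with $C$ symmetric positive definite, and put $e_s=1-\langle u_s,y\rangle-u_s^TCu_s$. Then
\begin{equation}\label{growth}
J_c(z',B')-J_c(z,B)\ge\tfrac12\|By\|^2+\varphi(C)+\sum_{s\in S}\tau_se_s .
\end{equation}
Moreover, $\tau_se_s\ge0$ whenever $(z',B')$ satisfies constraint $s$.
\end{lemma}
\begin{proof}
The objective is strictly convex and has compact sublevel sets. By (\ref{depth}), the pair $(\tilde x,\theta I)$ is strictly feasible for small $\theta>0$. So a unique solution and multipliers exist.

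Stationarity in $z$ gives the first equation in (\ref{opt}). With $W=\sum_sw_sg_sg_s^T$, stationarity in $B$ gives $WB+BW=2(B^{-1}-B)$. Since $B\succ0$, the only solution of this equation is $W=B^{-2}-I$. Multiplying by $B$ on both sides gives the third equation, which implies $\tau_s<1$.

Next,
\[
J_c(z',B')-J_c(z,B)=\langle z-c,By\rangle+\tfrac12\|By\|^2+\tfrac12\tr\big(B^2(C^2-I)\big)-\ln\det C .
\]
By (\ref{opt}), the first term equals $-\sum_s\tau_s\langle u_s,y\rangle$. Since $C^2-I\succeq2(C-I)$, the third term is at least
\[
\tr\big(B^2(C-I)\big)=\tr(C-I)+\sum_s\tau_s(1-u_s^TCu_s).
\]
This proves (\ref{growth}).

If $\tau_s>0$, constraint $s$ is active at $(z,B)$. After division by $\|Bg_s\|$, the same constraint for $(z',B')$ reads $\langle u_s,y\rangle+\|Cu_s\|\le1$. This implies $e_s\ge0$.
\end{proof}

By (\ref{opt}), $z-c$ lies in the span of the stored rows, and $B$ is the identity on the orthogonal complement. Hence Algorithm \ref{alg1} satisfies (\ref{mem}), and $\mathcal P(c,S)$ reduces to a space of dimension at most $q+1$. Its data are the Gram matrix of the stored rows and the numbers $\langle g_s,c-x^{(s)}\rangle$. Apart from the row selection and these small problems, a step costs $O(nk)$ operations.

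We measure progress by the potential
\[
\Phi(c,S)=\tfrac12\|\tilde x-c\|^2-\min\mathcal P(c,S).
\]

\begin{lemma}\label{add}
Adding a row in line 4 decreases $\Phi$ by at least $0.094$.
\end{lemma}
\begin{proof}
Let $(z,B)$ and $(z',B')$ be the solutions before and after the addition, so that $z=x^{(t)}$. Use the notation of Lemma \ref{kkt}, and put $E=C-I$ and $d=\|E\|_F$. The decrease of $\Phi$ is the left side of (\ref{growth}), and all terms on its right side are nonnegative.

Every eigenvalue $\mu$ of $E$ lies in $(-1,d]$, so
\[
\mu-\ln(1+\mu)=\mu^2\int_0^1\frac{\xi\,d\xi}{1+\xi\mu}\ge\mu^2\int_0^1\frac{\xi\,d\xi}{1+\xi d}.
\]
Summing over the eigenvalues gives $\varphi(C)\ge d-\ln(1+d)$. If $d\ge1/2$, this is at least $\frac12-\ln\frac32>0.094$.

Suppose $d<1/2$. With $u=Bg_t/\|Bg_t\|$, the new constraint reads $\langle u,y\rangle+\|Cu\|\le0$. Therefore $\|y\|\ge1-d$. Put $v=\theta y$ with $\theta=(1-d)/(2\|y\|)$. Then $\theta\le1/2$ and $\|v\|\le1$. Since $\tau_se_s\ge0$ and $e_s=-\langle u_s,y\rangle-u_s^TEu_s$, we get
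\begin{align*}
\sum_s\tau_se_s&\ge-\sum_s\tau_se_s\langle u_s,v\rangle\\
&=v^T(I-B^2)y+\sum_s\tau_s\langle u_s,v\rangle\,u_s^TEu_s\\
&\ge\theta\big(\|y\|^2-\|By\|^2\big)-\|v\|\,d .
\end{align*}
The last step is the Cauchy--Schwarz inequality, with $\sum_s\tau_s\langle u_s,v\rangle^2\le\|v\|^2$ and $\sum_s\tau_s\|Eu_s\|^2\le d^2$ from (\ref{opt}). So the right side of (\ref{growth}) is at least
\[
d-\ln(1+d)+\tfrac12(1-d)(\|y\|-d)\ \ge\ d-\ln(1+d)+\tfrac12(1-d)(1-2d).
\]
The last expression decreases on $[0,1/2]$ and equals $\frac12-\ln\frac32$ at $d=1/2$.
\end{proof}

\begin{lemma}\label{drop}
Deleting row $s$ and moving the anchor as in line 9 increases $\Phi$ by at most $\delta_s$.
\end{lemma}
\begin{proof}
Let $(z,B)$ and $(z',B')$ be the solutions before and after the deletion, and let $c'=c-\lambda_sg_s$. Expanding the squares gives
\[
\Phi(c',S\setminus\{s\})-\Phi(c,S)=\lambda_s\langle g_s,\tilde x-z'\rangle-\big(J_c(z',B')-J_c(z,B)\big).
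\]
Complementary slackness gives $\lambda_s\langle g_s,x^{(s)}-z\rangle=\tau_s$. Together with (\ref{depth}), this yields
\[
\lambda_s\langle g_s,\tilde x-z'\rangle\le-\lambda_s+\tau_s-\tau_s\langle u_s,y\rangle .
\]
The pair $(z',B')$ satisfies all constraints other than $s$. By Lemma \ref{kkt}, $J_c(z',B')-J_c(z,B)\ge\varphi(C)+\tau_se_s$. With $Q=I-\tau_su_su_s^T\succ0$, the increase of $\Phi$ is therefore at most
\[
-\lambda_s+\tau_su_s^TCu_s-\varphi(C)=-\lambda_s+\ln\det C-\tr(QC)+n\le-\lambda_s-\ln\det Q=\delta_s .
\]
The inequality holds because $\ln\det(QC)\le\tr(QC)-n$.
\end{proof}

\begin{lemma}\label{price}
Let $V$ be any $k$-dimensional subspace, and put $\eta_s=\dist(g_s,V)$ and $f_s=0.021+28\eta_s^2$. At each deletion, fewer than $100k$ stored rows have $\delta_s>f_s$. The prices of the rows deleted in the first $T$ steps sum to at most $2\sum_{t<T}f_t$.
\end{lemma}
\begin{proof}
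Suppose that $\delta_s>f_s$ on a set $U\subset S$ of size $p=100k$. Let $X$ have the rows $\sqrt{w_s}\,g_s^T$ for $s\in U$, and let $N=I+XX^T$. By (\ref{opt}), $B^2\preceq(I+X^TX)^{-1}$. Since $X(I+X^TX)^{-1}X^T=I-N^{-1}$, we obtain
\[
1-\tau_s=1-w_sg_s^TB^2g_s\ge(N^{-1})_{ss}\qquad(s\in U).
\]

Let $\Gamma=\operatorname{diag}(1+w_s\eta_s^2)$ and $\tilde N=\Gamma^{-1/2}N\Gamma^{-1/2}$. The matrix $\Gamma^{-1/2}(I+XP_V^\perp X^T)\Gamma^{-1/2}$ is positive definite, has trace $p$, and differs from $\tilde N$ by a matrix of rank at most $k$. Choose orthonormal vectors $v_1,\dots,v_{p-k}$ in the kernel of this difference. Then $\sum_jv_j^T\tilde Nv_j\le p$, and so
\[
\sum_{s\in U}(1+w_s\eta_s^2)(1-\tau_s)\ge\tr\tilde N^{-1}\ge\sum_j\frac1{v_j^T\tilde Nv_j}\ge\frac{(p-k)^2}{p}.
\]
Hence some $s\in U$ has $(1+w_s\eta_s^2)(1-\tau_s)\ge0.99^2$. Since $\delta_s>0.021$, we have $\tau_s>0.02$, and thus $w_s=\lambda_s^2/\tau_s\le50\lambda_s^2$. Using $\lambda^2e^{-\lambda}\le4e^{-2}$ for $\lambda\ge0$, we get
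\[
\delta_s\le-2\ln0.99+\ln\big(e^{-\lambda_s}(1+50\lambda_s^2\eta_s^2)\big)\le0.021+200e^{-2}\eta_s^2\le f_s .
\]
This contradiction proves the first statement.

After line 8 we have $\delta_{s^*}\le\rho_{s^*}$. So the total price is at most the total rent, which is $(q+1)\sum\gamma$, summed over the deletions. Call a payment $\gamma>0$ to row $s$ \emph{fair} if $\delta_s\le f_s$ at that deletion. Whenever $\gamma>0$, every stored row has $\rho_s\le\delta_s$ after line 8. Applying this at the last fair payment to $s$ shows that the fair payments to $s$ sum to at most $f_s$. By the first statement, more than half of the $q+1$ equal payments at a deletion are fair. Hence the total rent is at most $2\sum_{t<T}f_t$.
\end{proof}

\section{Randomized and Maximal Residual Methods with Limited Memory}
We first give an estimate that holds for all selection rules. Let $C_0=45200$.

\begin{theorem}\label{master}
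Let $\tilde x$ solve (\ref{sys}), with $\|\tilde x-x^{(0)}\|\le R$. If Algorithm \ref{alg1} makes $T$ steps, then
\begin{equation}\label{m1}
T\le\frac{10R^2}{h^2}+1130\,\Psi_k\Big(h^2\sum_{t<T}\frac{a_{i_t}a_{i_t}^T}{r_t^2}\Big).
\end{equation}
In particular, if $h^2=20R^2/K$ and all $K$ steps are made, then
\begin{equation}\label{m2}
K\le C_0\,\Psi_k\Big(\frac{R^2}{K}\sum_{t<K}\frac{a_{i_t}a_{i_t}^T}{r_t^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $M=\sum_{t<T}g_tg_t^T$, and let $V$ be spanned by $k$ leading eigenvectors of $M$. The algorithm does not use $V$, so this choice is allowed in Lemma \ref{price}. It gives $\sum_t\eta_t^2=\tr(P_V^\perp M)\le\Psi_k(M)$.

The initial potential is at most $R^2/(2h^2)$. By (\ref{depth}), the pair $(\tilde x,(I+M)^{-1/2})$ is feasible for the last subproblem, because $g_s^T(I+M)^{-1}g_s\le1$. Hence the final potential is at least $-\frac12\ln\det(I+M)\ge-\frac12\Psi_k(M)$. Lemmas \ref{add}--\ref{price} now give
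\[
-\tfrac12\Psi_k(M)\le\frac{R^2}{2h^2}-0.094\,T+0.042\,T+56\,\Psi_k(M),
\]
and (\ref{m1}) follows. For $h^2=20R^2/K$, the first term in (\ref{m1}) is $K/2$. Then (\ref{m2}) follows from $\Psi_k(20M')\le20\Psi_k(M')$.
\end{proof}

The \emph{restarted method} runs Algorithm \ref{alg1} from $x^{(0)}$ with $K=1,2,4,\dots$ and $h^2=20R^2/K$, until the stopping test is passed. It needs $R$ and $k$, but no information on the spectrum of $A$.

\subsection{Randomized Method with Limited Memory}
Select row $i$ with probability
\begin{equation}\label{rule}
\frac{(\langle a_i,x^{(t)}\rangle-b_i)_+^2}{\|(Ax^{(t)}-b)_+\|^2}.
\end{equation}
This is the greedy randomized rule of Bai and Wu \cite{BW}, applied to the violated rows and without its threshold; compare \cite{GMMN}.

\begin{theorem}\label{rand}
Suppose that (\ref{sys}) has a solution within distance $R$ of $x^{(0)}$. The restarted method with rule (\ref{rule}) finds a point with $\|(Ax-b)_+\|<\varepsilon$ in an expected number of steps at most
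\[
3+24C_0\Big(\sum_{j\le k}\ln(1+\kappa^2\sigma_j^2)+\kappa^2\sum_{j>k}\sigma_j^2\Big).
\]
\end{theorem}
\begin{proof}
Whenever a step is made, the conditional expectation of $a_{i_t}a_{i_t}^T/r_t^2$ is
\[
\frac1{\|(Ax^{(t)}-b)_+\|^2}\sum_{i\ \mathrm{violated}}a_ia_i^T\preceq\frac{A^TA}{\varepsilon^2}.
\]
For one run, let $Z$ be the matrix in (\ref{m2}), with the sum taken over the steps actually made. Then $\mathbb EZ\preceq\kappa^2A^TA$. Put $\Lambda=C_0\Psi_k(\kappa^2A^TA)$. By concavity and monotonicity, $\mathbb E[C_0\Psi_k(Z)]\le\Lambda$. By (\ref{m2}) and Markov's inequality, the run makes all $K$ steps with probability at most $\Lambda/K$, whatever happened in earlier runs.

Let $K_0$ be the first of $1,2,4,\dots$ that is at least $4\Lambda$. The expected total is at most $K_0+\sum_{j\ge0}4^{-j}2^jK_0=3K_0\le3+24\Lambda$.
\end{proof}

\noindent{\bf Remark 1.} Suppose that a Hoffman constant $H$ is known, so that every $x$ is within distance $H\|(Ax-b)_+\|$ of a solution. Apply Theorem \ref{rand} repeatedly from the current point $x$, with $R=H\|(Ax-b)_+\|$ and $\kappa=2H$. Each halving of the residual then takes
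\[
O\Big(1+\sum_{j\le k}\ln(1+H^2\sigma_j^2)+H^2\sum_{j>k}\sigma_j^2\Big)
\]
expected steps. The bound of \cite{LL} is $O(H^2\sum_j\sigma_j^2)$ steps for each halving of the expected squared distance. The steps of \cite{LL} are cheaper and do not require $H$.

\subsection{Maximal Residual Method with Limited Memory}
Algorithm \ref{alg1} is not affected by a positive scaling of the selected inequality. So the next theorem covers the maximal residual rule, and after normalizing the rows it covers the maximal weighted residual rule.

\begin{theorem}\label{det}
Suppose that (\ref{sys}) has a solution within distance $R$ of $x^{(0)}$. Let the rule select any row violated by at least $\varepsilon$, and stop if there is none. Then the restarted method stops after at most $4C_0D_k$ steps. If all rows have norm at most one and lie within distance $\eta$ of some $k$-dimensional subspace, then
\begin{equation}\label{keta}
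D_k\le k\ln(1+\kappa^2/k)+\eta^2\kappa^2 .
\end{equation}
\end{theorem}
\begin{proof}
Consider a run that makes all its $K$ steps, and let $p_i$ be the fraction of them that use row $i$. Since $r_t\ge\varepsilon$, the matrix in (\ref{m2}) is at most $\kappa^2\sum_ip_ia_ia_i^T$. So $K\le C_0D_k$. The completed runs therefore make at most $2C_0D_k$ steps together, and the last run makes at most $2C_0D_k$ steps. Inequality (\ref{keta}) follows from (\ref{psi}).
\end{proof}

\noindent{\bf Remark 2.} For unit rows, take $k=1$ and the subspace spanned by one row. Then we may take $\eta^2=\Delta$, and the bound is $O(\ln(1+\kappa^2)+\Delta\kappa^2)$. Thus the factor $\Delta$ of \cite{WLBL} is also available for inequalities, up to an additive logarithm. Two orthogonal rows already force $\Delta=1$, whereas (\ref{keta}) may still be small for a larger $k$.

\medskip
\noindent{\bf Remark 3.} The proofs use the system only through (\ref{depth}). Let $f$ be a convex function on $\R^n$ with a minimizer $\tilde x$ within distance $R$ of $x^{(0)}$. Suppose that its subgradients have norm at most one and lie within $\eta$ of a $k$-dimensional subspace. As long as $f(x^{(t)})\ge f(\tilde x)+\varepsilon$, inequality (\ref{depth}) holds with a subgradient at $x^{(t)}$ as the row and with $r_t=\varepsilon$. So a run with $K>C_0(k\ln(1+\kappa^2/k)+\eta^2\kappa^2)$ and $h^2=20R^2/K$ visits an $\varepsilon$-minimizer. The optimal value need not be known.

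\subsection{Closed-Form Method with Oblique Projection}
The subproblems can be avoided at the cost of squaring the logarithmic term. Algorithm \ref{alg2} makes a relaxed oblique projection along $d=(I+W)^{-1}a_{i_t}$, where $W$ has low rank. For $W=\theta a_{i_{t-1}}a_{i_{t-1}}^T$ and $\theta\to\infty$, this is the direction of \cite{WLBL}. We build $W$ by small space dilations, in the spirit of \cite{RN}, and we limit its rank by the shrinking step of Frequent Directions \cite{Li}.

\begin{algorithm}[ht]
\caption{Closed-Form Method with Oblique Projection}\label{alg2}
\begin{algorithmic}[1]
\Require $A$, $b$, $x^{(0)}$, $R$, $\varepsilon$, $k$, $K$
\State Set $W=0$ and $\beta=1/(2\sqrt K)$
\For{$t=0,1,\dots,K-1$}
\State Select a row $a=a_{i_t}$ with $r_t\ge\varepsilon$, and stop if there is none
\State Compute $d=(I+W)^{-1}a$, $\omega_t=\sqrt{\langle a,d\rangle}$ and $x^{(t+1)}=x^{(t)}-\frac{2\beta R}{(1+\beta)\omega_t}\,d$
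\State If $r_t/\omega_t\le4R/\sqrt K$, add $\beta aa^T/\omega_t^2$ to $W$
\State If $W$ has rank $2k$, subtract its least positive eigenvalue from all its positive eigenvalues
\EndFor
\end{algorithmic}
\end{algorithm}

This method has memory $2k-1$. With $W$ in factored form, a step costs $O(nk^2)$ operations and one eigendecomposition of order at most $2k$, besides the row selection. For $k=1$ it stores a single direction, as the methods of \cite{WLBL} do.

\begin{theorem}\label{closed}
Suppose that (\ref{sys}) has a solution $\tilde x$ within distance $R$ of $x^{(0)}$. Let all rows have norm at most one and lie within distance $\eta$ of a $k$-dimensional subspace $V$. If
\[
K>\max\big\{256k^2\ln^2(1+8\kappa^2/k),\ 64\eta^2\kappa^2\big\},
\]
then Algorithm \ref{alg2} stops in fewer than $K$ steps.
\end{theorem}
\begin{proof}
Suppose that $K$ steps are made. Let $E_t=(x^{(t)}-\tilde x)^T(I+W)(x^{(t)}-\tilde x)$ at the start of step $t$. Put $\zeta_t=\langle a,x^{(t)}-\tilde x\rangle/\omega_t$ and $\alpha=2\beta R/(1+\beta)$. Then $r_t/\omega_t\le\zeta_t\le\sqrt{E_t}$. The updated $W$ is at most $W+\beta aa^T/\omega_t^2$. So if $E_t\le4R^2$, then
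\[
E_{t+1}\le E_t-2\alpha\zeta_t+\alpha^2+\beta(\zeta_t-\alpha)^2\le E_t-\frac{R}{\sqrt K}\zeta_t+\frac{R^2}{K}.
\]
By induction $E_t\le2R^2$ for all $t\le K$, and summation gives $\sum_t\zeta_t\le2R\sqrt K$. Hence the condition in line 5 holds in at least $K/2$ steps. In those steps $\omega_t^{-2}\le16\kappa^2/K$.

Consider $\Theta=\ln\det(I+W)-2\tr(P_V^\perp W)$, which starts at $0$. Each addition in line 5 increases $\Theta$ by at least
\[
\ln(1+\beta)-32\beta\eta^2\kappa^2/K\ge\tfrac34\beta-\tfrac12\beta=\tfrac14\beta .
\]
Line 6 subtracts from $W$ a matrix $\nu\Pi$, where $\Pi$ is a projector of rank $2k$. This lowers $\ln\det(I+W)$ by at most $2k\nu$, and it lowers $\tr(P_V^\perp W)$ by at least $k\nu$. So line 6 does not decrease $\Theta$. At the end, therefore, $\Theta\ge K\beta/8=\sqrt K/16$.

On the other hand, $\tr W\le16\beta\kappa^2\le8\kappa^2$, so (\ref{psi}) gives $\Theta\le k\ln(1+8\kappa^2/k)$. This contradicts the choice of $K$.
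\end{proof}

\section{Worst-Case Examples}
In this section a method is any deterministic procedure that learns the system only through one violated inequality returned at each iterate. We say that it \emph{can be forced to make $N$ steps} if there are a system with a solution within distance $R$ of $x^{(0)}$, and admissible answers, such that each of its first $N$ iterates violates the returned inequality by at least $\varepsilon$. We take $x^{(0)}=0$.

\subsection{Examples with Prescribed Rows}
Here any inequality violated by at least $\varepsilon$ is an admissible answer. By (\ref{Dk}),
\[
D_n=\max_p\ \ln\det\Big(I+\kappa^2\sum_ip_ia_ia_i^T\Big).
\]

\begin{theorem}\label{every}
For every matrix $A$, every method can be forced to make at least $D_n/31-1$ steps on a system whose rows are taken from $\pm a_1,\dots,\pm a_m$, with repetitions allowed.
\end{theorem}
\begin{proof}
Take linearly independent rows, say $a_1,\dots,a_d$, with Gram matrix $G$. Let $v_1,\dots,v_d$ be their orthonormal Gram--Schmidt vectors and let $\ell_j=\langle a_j,v_j\rangle>0$. We construct a solution $\tilde x=\sum_j\xi_jv_j$ with $|\xi_j|\le R/\sqrt d$, fixing $\xi_1,\xi_2,\dots$ in turn.

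Once $\xi_1,\dots,\xi_{j-1}$ are fixed, $\langle a_j,\tilde x\rangle$ depends only on $\xi_j$ and ranges over an interval of length $2R\ell_j/\sqrt d$. Place $2^{N_j}$ candidate values in this interval with spacing $2\varepsilon$, where $N_j$ is as large as possible. Then $2^{N_j+1}>\kappa\ell_j/\sqrt d$. At an iterate $y$, let $\mu$ be the midpoint of the remaining candidates. If $\langle a_j,y\rangle\ge\mu$, return $\langle a_j,x\rangle\le\mu-\varepsilon$ and keep the lower half. Otherwise return $\langle a_j,x\rangle\ge\mu+\varepsilon$ and keep the upper half. After $N_j$ answers one candidate remains, and it fixes $\xi_j$.

This forces $\sum_jN_j$ steps. Let $N$ be the largest such sum over all choices of rows. Since $\det G=\prod_j\ell_j^2$, the Gram matrix $G_U$ of every set $U$ of $d$ rows satisfies $\kappa^{2d}\det G_U\le4^N(4d)^d$. For a probability vector $p$ we have $\sum_{|U|=d}\prod_{i\in U}p_i\le1/d!$. With $\theta=1/(8e)$, the Cauchy--Binet formula gives
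\[
\det\Big(I+\theta\kappa^2\sum_ip_ia_ia_i^T\Big)=\sum_U(\theta\kappa^2)^{|U|}\det G_U\prod_{i\in U}p_i\le4^N\sum_{d\ge0}(4e\theta)^d=2\cdot4^N .
\]
Hence $D_n\le8e(2N+1)\ln2\le31(N+1)$.
\end{proof}

Repeating or negating rows does not change $D_n$. So Theorems \ref{det} and \ref{every} show that, for every set of rows, the optimal step count in this model lies between $D_n/31-1$ and $4C_0D_n$. If the rows lie within $1/\kappa$ of a $k$-dimensional subspace, then $\mu_{k+1}\le1$ for every matrix in (\ref{Dk}), and so $D_k\le D_n/\ln2$. In that case $200k$ stored rows already give the optimal order.

\subsection{Examples for the Maximal Residual Rule}
Now only an inequality with maximal residual $\langle a_i,x\rangle-b_i$ is an admissible answer. The construction follows the resisting oracles of Nemirovski and Yudin \cite{NY}, and its rows have different lengths.

\begin{theorem}\label{greedy}
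Let $\kappa\ge2$, $0\le\eta\le1$ and $n\ge\max\{k,\eta^2\kappa^2/4\}$. Every method can be forced to make at least
\[
\max\big\{\tfrac19k\ln(1+\kappa^2/k),\ \lfloor\eta^2\kappa^2/4\rfloor\big\}
\]
steps on a system whose rows have norm at most one and lie within $\eta$ of a $k$-dimensional subspace.
\end{theorem}
\begin{proof}
Fix $d\le n$ and $0<\alpha\le1$ such that $L=\lfloor\log_8(4\alpha\kappa/\sqrt d)\rfloor\ge1$. Put $h_l=4^{-l}R/\sqrt d$ and $I_j^0=[-h_0,h_0]$ for $j\le d$. The interval $I_j^l$ will be the first or the last quarter of $I_j^{l-1}$, so its length is $2h_l$. For $j\le d$ and $1\le l\le L$, the system contains the two inequalities that express $x_j\in I_j^l$, multiplied by $\alpha2^{1-l}$. It has a solution of norm at most $R$.

The intervals of level $l$ are fixed during $d$ consecutive steps. Let $m_j$ be the midpoint of $I_j^{l-1}$. At an iterate $y$, choose an index $j$ that maximizes $|y_j-m_j|$ among those not yet treated at this level. Let $I_j^l$ be the outer quarter on the side opposite to $y_j$. Then
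\[
\dist(y_j,I_j^l)=|y_j-m_j|+2h_l .
\]
Return a most violated inequality among those fixed so far. Its residual is at least $\alpha2^{1-l}\cdot2h_l\ge\varepsilon$.

We check that this answer remains admissible. Let $\chi\ge2h_l$ be the largest value of $\dist(y_i,I_i^l)$ over the treated indices. By the choice of $j$, every interval of level $l$ fixed later has distance at most $\chi$ from the corresponding coordinate of $y$. Every interval of a deeper level has distance at most $\chi+2h_l\le2\chi$, and its factor is at most half as large. So no later inequality has a larger residual at $y$. Thus $dL$ steps are forced.

For the second bound, if it is nonzero, take $\alpha=\eta$ and $d=\lfloor\eta^2\kappa^2/4\rfloor$. Then $L\ge1$ and all rows have norm at most $\eta$. For the first bound take $\alpha=1$ and $d=\min\{k,\lfloor\kappa^2/4\rfloor\}$, so that again $L\ge1$. If $d=k$, then $L\ge\frac12\log_8(4\kappa/\sqrt k)\ge\frac19\ln(1+\kappa^2/k)$. Otherwise $d\ge\kappa^2/8\ge\frac18k\ln(1+\kappa^2/k)$.
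\end{proof}

So the bound of Theorem \ref{det} with (\ref{keta}) has the optimal order on this class, even among methods with unlimited memory that receive a most violated inequality.

\subsection{Examples for Small Memory}
Again any inequality violated by at least $\varepsilon$ is an admissible answer.

\begin{theorem}\label{small}
Let $q+2\le k\le n$. Every Kaczmarz-type method with memory $q$, in the sense of (\ref{mem}), can be forced to make $\lfloor\kappa^2\rfloor$ steps on a system of unit rows that lie in a $k$-dimensional subspace $V$.
\end{theorem}
\begin{proof}
Fix $\tilde x\in V$ with $\|\tilde x\|=R$. All rows will lie in $V$, and hence so will all iterates. Put $d_t=\dist(x^{(t)}-\tilde x,L_t)$. The space $V\cap L_t^\perp$ has dimension at least two. So while $d_t\ge\varepsilon$, it contains a unit vector $a$ with $\langle a,x^{(t)}-\tilde x\rangle=\varepsilon$. Return $\langle a,x\rangle\le\langle a,\tilde x\rangle$. By (\ref{mem}),
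\[
d_{t+1}^2\ge\dist\big(x^{(t)}-\tilde x,\ L_t+\spn\{a\}\big)^2=d_t^2-\varepsilon^2 .
\]
Since $d_0=R$, this can be done $\lfloor\kappa^2\rfloor$ times.
\end{proof}

For unit rows in a $k$-dimensional subspace, memory $k-2$ therefore gives no worst-case gain over the classical method in this model. Memory $2k-1$ gives $O(k^2\ln^2(2+\kappa))$ steps by Theorem \ref{closed}, and memory $200k$ gives the optimal order by Theorem \ref{det}.

\section{Conclusion}
The benefit of oblique steps for nearly linearly correlated rows extends from equations to linear inequalities. Given a bound on the distance to a solution, a Kaczmarz-type method with $O(k)$ stored rows pays only logarithmically for the $k$ dominant singular values. In the models of Section 4, its step count and its memory are optimal up to constant factors. It remains open whether a closed-form update attains the optimal count, and whether the bound $R$ can be dispensed with at no loss. The constants have not been optimized, and the methods have not been tested numerically.

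\end{document}
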